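# Failures and Compromises Multiply in One-Message Private Aggregation with Linear Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** An untrusted aggregator wants the sum of $n$ private bits. Each user sends one message, up to $\kappa$ users fail to send it, and each user escapes compromise with probability $\gamma$. The fault-tolerant protocol of Chan, Shi and Song has error $\sqrt{(\kappa+1)/\gamma}/\epsilon$, up to logarithmic factors. We ask whether the two kinds of faults must multiply in this way.

We prove that they must whenever the keys are *linear*, as zero-sum keys, pairwise or group seeds, and Shamir shares of random secrets all are. For $n^{-1/2}\le\epsilon\le1$ and $\delta\le\min\{\epsilon^2,1/6\}$, every $(\epsilon,\delta)$-private protocol of this kind with error $\alpha$ has $\alpha+1=\Omega(\sqrt{\min\{n,(\kappa+1)/\gamma\}}/\epsilon)$. The proof is an efficient attack, so the bound holds for computational differential privacy under any cryptographic assumption. For Gaussian differential privacy, random failures and a compromised majority, we also find the leading constant of the optimal squared error in a high-privacy asymptotic regime. There, linear keys stop helping exactly when the failure rate reaches $\gamma$. Linearity cannot be dropped: one non-linear value per period, or a single obfuscated program for all periods, removes the dependence on $\gamma$.

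## 1 Introduction

Consider a utility that collects one encrypted reading from every household in each time period and wants only the total. Two things can go wrong. Some meters fail to report, and some are compromised and hand their keys to the utility. Failures threaten accuracy, while compromises threaten privacy.

Shi *et al.* [16] handle compromise alone. If a fraction $\gamma$ of the users remains honest, their error scales as $\sqrt{1/\gamma}$. Chan, Shi and Song [5] add fault tolerance with a single message per user. With $\kappa$ failures, their Binary Protocol has error $\tilde O((\log n)^{1.5}\sqrt{(\kappa+1)/\gamma}/\epsilon)$. In this bound each failure costs as much variance as $1/\gamma$ users adding noise on their own.

It is not clear that this is necessary. A failed meter has leaked nothing, and a compromised meter still reports correctly, so one might expect the variance to be $\kappa+1/\gamma$. The difference can be large. For $\kappa=1/\gamma=\sqrt n$, the sum gives error $n^{1/4}$. The product gives $\sqrt n$, which is achievable with no keys at all. *Must failures and compromises multiply?*

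**Summary of contributions.** The answer depends on how the keys are correlated. The keys of [5, 16] are random subject to summing to zero. More generally, we call keys *linear* if they are uniformly random subject to public linear equations. Our lower bounds concern one-message protocols with linear keys and place no other restriction on encryption or decryption. Write
$$\sigma:=\sqrt{\min\{n,(\kappa+1)/\gamma\}}.$$

- *The product is necessary* (Theorem 1). For $n^{-1/2}\le\epsilon\le1$ and $\delta\le\min\{\epsilon^2,1/6\}$, achieving error $\alpha$ with probability $2/3$ requires $\alpha+1=\Omega(\sigma/\epsilon)$. This holds even if privacy is required only against polynomial-size circuits. The bound is tight up to a factor $O(\sqrt{\log(1/\delta)})$. In particular, for $\kappa<\gamma n$ the Binary Protocol is optimal for its type of setup up to logarithmic factors.
- *The exact constant* (Theorem 2). Let users fail independently with probability $p$, and require Gaussian differential privacy with parameter $\mu$. Suppose $\gamma$ is bounded away from $1/2$ from below, and both $\mu$ and $\min\{p,\gamma\}$ tend to zero. Under the growth conditions in the theorem, the optimal mean squared error is $(1+o(1))(1-p)\,n\min\{1,p/\gamma\}/\mu^2$. For $p\ge\gamma$ this is the error of independent Gaussian noise.
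- *Linearity is the cause* (Theorem 3). If the dealer gives the aggregator one non-linear value per period, error $O(\sqrt{\kappa+1}/\epsilon)$ is achievable against any coalition. Assuming indistinguishability obfuscation and one-way functions, a one-time setup suffices for any polynomial number of periods.

| Scheme | Keys | Error |
|---|---|---|
| Naive | none | $O(\sqrt n/\epsilon)$ |
| Binary Protocol [5] | linear | $\tilde O((\log n)^{1.5}\sqrt{(\kappa+1)/\gamma}/\epsilon)$ |
| Pairwise Gaussian [14, 17] | linear | $O(\sqrt{(\kappa+1)\log(1/\delta)/\gamma}/\epsilon)$ |
| **This paper:** every protocol | linear | $\Omega(\sqrt{\min\{n,(\kappa+1)/\gamma\}}/\epsilon)-1$ |
| **This paper:** Section 5 | non-linear | $O(\sqrt{\kappa+1}/\epsilon)$ |

**Table 1.** Error of one-message protocols, with constant success probability and $\epsilon,\delta$ as in the first item above. The $\tilde O$ hides factors in $\log\log n$ and $\log(1/\delta)$. The pairwise Gaussian bound assumes $\gamma n\ge8\ln(2/\delta)$.

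**Techniques.** With linear keys, a coalition can re-randomize its own keys without invalidating the honest users' messages. It can therefore rerun the decryption many times and average away part of the noise. These averaging operations are all diagonal in one Fourier basis. Each basis function determines a monotone family of sets of users, and the noise that survives the attack is governed by two inequalities for such families.

### 1.1 Related Work

Beimel, Nissim and Omri [1] and Chan, Shi and Song [4] prove $\Omega(\sqrt n)$ lower bounds for client-server summation. These concern information-theoretic privacy without secret correlated keys, and do not apply to the protocols studied here.

The closest work is that of Vithana, Cadambe, Calmon and Jeong [17]. They study one-round mean estimation with dropouts and collusion, using pairwise cancelling Gaussian noise, an idea that also appears in [14]. They optimize over additive Gaussian mechanisms with linear decoders. We allow arbitrary messages, arbitrary decoders and computational privacy. We know of no earlier lower bound in this generality that grows with $\kappa/\gamma$. Pathegama *et al.* [13] show that suitably correlated additive noise approaches the cost of a trusted curator under pure privacy, when nobody fails. Protocols that recover from failures through further rounds, such as [2], are outside our model.

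Several of our tools are borrowed. Comparing many subset sums goes back to Dinur and Nissim [6]. Rerunning a non-interactive protocol with fresh messages from corrupted parties is the residual-function attack of Halevi, Lindell and Pinkas [10]. Differentiating with respect to the bias of the inputs is standard in fingerprinting arguments [8]. Our basis extends the Efron–Stein decomposition [9] to linearly correlated keys, and Lemma 1 uses Katona's circle method [12].

## 2 Problem Definition and Assumptions

User $j\in[n]$ holds a bit $x_j$, and the aggregator is party $0$. Until Section 5 we consider a single time period, since a lower bound for one period applies to streams as well.

**Communication model.** A trusted dealer publishes $\mathsf{params}$ and gives a key $k_j$ to each party $j\in\{0,\dots,n\}$. User $j$ draws private coins $r_j$ and sends one message
$$c_j=\mathsf{Enc}(\mathsf{params},j,k_j,x_j;r_j).$$

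**Failure tolerance.** If the users in $S$ respond, the aggregator outputs a fixed-point number
$$g_S=\mathsf{Dec}(\mathsf{params},k_0,S,(c_j)_{j\in S}).$$
Any coins of $\mathsf{Dec}$ are included in $k_0$, and a failed decryption counts as output $0$. The error is $\mathsf{err}_S:=g_S-\sum_{j\in S}x_j$.

### 2.1 Assumptions and Privacy Definitions

**Definition 1 (Linear Keys).** A protocol has *linear keys* if $\mathsf{params}$ specifies a modulus $q$ and generators of a subgroup $G\le\mathbb Z_q^{\ell_0}\times\dots\times\mathbb Z_q^{\ell_n}$ such that, given $\mathsf{params}$, the tuple $k=(k_0,\dots,k_n)$ is uniform in $G$.

The distribution of $\mathsf{params}$ is arbitrary. The definition covers the zero-sum keys of all blocks of the Binary Protocol, independent seeds shared by arbitrary publicly known groups, and linear secret sharings of random secrets. Users may process their keys in any way. The definition does not cover publishing a public key together with shares of its secret key.

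**Compromise.** To define the privacy of user $i$, draw a set $H\ni i$ of honest users containing each other user independently with probability $\gamma\in(0,1]$. Let $C:=[n]\setminus H$. Compromised users follow the protocol but reveal their keys, as in [16]. The adversary sees
$$\mathsf{View}_i(\mathbf x):=\big(\mathsf{params},H,k_0,(k_j)_{j\in C},(c_j)_{j\in[n]}\big).$$

Let $s$ bound the lengths of the parameters and keys and the circuit sizes of $\mathsf{Enc}$ and $\mathsf{Dec}$. An adversary is *efficient* if it is a randomized circuit whose size is at most a fixed polynomial in $s$ and $n$, large enough for the attack in Section 4.3. We let it toss biased coins and sample from $\mathbb Z_q$ exactly. Using fair coins instead changes probabilities by exponentially small amounts.

**Definition 2 (Privacy Against Compromise).** A protocol is *$(\epsilon,\delta)$-private* if, for all $i$, all $\mathbf x,\mathbf y$ differing only at $i$, and all efficient $\mathcal A$,
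$$\Pr[\mathcal A(\mathsf{View}_i(\mathbf x))=1]\le T\big(\Pr[\mathcal A(\mathsf{View}_i(\mathbf y))=1]\big),$$
where $T(u)=e^\epsilon u+\delta$. It is *$(\mu,\delta)$-Gaussian private* if this holds with $T(u)=\Phi(\Phi^{-1}(u)+\mu)+\delta$, where $\Phi$ is the standard normal distribution function.

The first notion is that of [5] for non-uniform adversaries, with the negligible term absorbed into $\delta$. The second is Gaussian differential privacy [7] with additive slack. Both functions $T$ are concave, so the inequality is preserved when we average over $i$ and over the other users' inputs.

## 3 Preliminaries

### 3.1 Tool: Monotone Families

A family $\mathcal U$ of sets is *monotone* if it is closed under taking supersets. Let $\gamma<1/2$. A *random labelling* independently puts each element in $H$ with probability $\gamma$, in $B$ with probability $1/2$, and in neither set otherwise.

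**Lemma 1.** *For every monotone $\mathcal U$, a random labelling satisfies $\Pr[H\in\mathcal U,\ B\notin\mathcal U]\le\gamma$.*

*Proof.* Place the elements at independent uniform points of the circle $\mathbb R/\mathbb Z$. Let $H_t$ and $B_t$ be the sets of elements in the arcs $[t,t+\gamma)$ and $[t+\gamma,t+\gamma+\frac12)$. For each $t$, the pair $(H_t,B_t)$ is a random labelling. It therefore suffices to fix the placement and show that $\Gamma:=\{t:H_t\in\mathcal U,\ B_t\notin\mathcal U\}$ has measure at most $\gamma$.

If $t\in\Gamma$ and $\gamma\le d\le\frac12$, then $H_{t+d}\subseteq B_t$, so $t+d\notin\Gamma$. Hence any two points of $\Gamma$ are at circular distance less than $\gamma$. Fix $t\in\Gamma$. Then $\Gamma\subseteq(t-\gamma,t+\gamma)$, and for each $t'\in(t-\gamma,t)$ at most one of $t'$ and $t'+\gamma$ lies in $\Gamma$. ∎

**Lemma 2.** *Let $\mathcal U$ be a monotone family of subsets of $[n]$. Take a random labelling of $[n]$, let $C=[n]\setminus H$, and define*
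$$u_i:=\Pr[H\in\mathcal U,\ C\notin\mathcal U,\ B\cup\{i\}\in\mathcal U\mid i\in H],$$
$$v_i:=\Pr[H\in\mathcal U,\ C\notin\mathcal U,\ B\cup\{i\}\notin\mathcal U\mid i\in H].$$
*Then $v_i\le\gamma$ for all $i$, and $\sum_iu_i\le I:=\frac{1+2\gamma}{1-2\gamma}$.*

*Proof.* For the first claim, apply Lemma 1 to the family $\{A\subseteq[n]\setminus\{i\}:A\cup\{i\}\in\mathcal U\}$.

For the second, let $W:=\{j\notin B:B\cup\{j\}\in\mathcal U\}$, so that
$$\gamma\sum_iu_i=\mathbb E\big[|W\cap H|\cdot\mathbf 1\{H\in\mathcal U,\ C\notin\mathcal U\}\big].$$
Since $B\subseteq C$, the event $C\notin\mathcal U$ implies $B\notin\mathcal U$ and $W\subseteq H$. Given $B$, the latter has probability $(2\gamma)^{|W|}$. Using $|W|\le1+(|W|-1)_+$ and Lemma 1,
$$\gamma\sum_iu_i\le\gamma+\max_{m\ge2}\,(m-1)(2\gamma)^m\le\gamma+\frac{4\gamma^2}{1-2\gamma}=\gamma I.$$
The second inequality holds because $(m-1)(2\gamma)^{m-2}\le\sum_{j\ge0}(2\gamma)^j$. ∎

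### 3.2 Tool: Privacy Limits the Shift of a Mean

**Lemma 3.** *Let $Z\in[-M,M]$ be a random variable under two distributions $P_0,P_1$. Suppose $P_b[\mathcal E]\le T(P_{1-b}[\mathcal E])$ for both $b$ and all events $\mathcal E$ of the form $\{Z>t\}$ or $\{Z<t\}$.*

*(a) If $T(u)=e^\epsilon u+\delta$, and both $\mathbb E_0Z^2$ and $\mathbb E_1(Z-1)_+^2$ are at most $\rho^2$, then*
$$\mathbb E_1Z-\mathbb E_0Z\le\delta+(e^\epsilon-1+2\sqrt\delta)\rho.$$

*(b) If $T(u)=\Phi(\Phi^{-1}(u)+\mu)+\delta$, then*
$$\mathbb E_1Z-\mathbb E_0Z\le2M\delta+\sqrt{(e^{\mu^2}-1)\min_b\mathrm{Var}_bZ}.$$

*Proof.* (a) For $m>0$, integrate the tail probabilities and use $(y-m)_+\le y_+^2/(4m)$. This gives
$$\mathbb E_1Z_+\le e^\epsilon\mathbb E_0Z_++\delta(1+m)+\frac{\rho^2}{4m},\qquad \mathbb E_0Z_-\le e^\epsilon\mathbb E_1Z_-+\delta m+\frac{\rho^2}{4m}.$$
The infimum of $\delta m+\rho^2/(4m)$ is $\sqrt\delta\rho$. Therefore
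$$\mathbb E_1Z-\mathbb E_0Z\le(e^\epsilon-1)\mathbb E_0Z_++(1-e^{-\epsilon})\mathbb E_0Z_-+\delta+2\sqrt\delta\rho.$$
The claim follows from $1-e^{-\epsilon}\le e^\epsilon-1$ and $\mathbb E_0|Z|\le\rho$.

(b) Under $P_0$, represent $Z$ as $Q(N)$, where $N$ is standard normal and $Q:\mathbb R\to[-M,M]$ is nondecreasing. The hypothesis gives $P_1[Z>t]\le\Pr[Q(N+\mu)>t]+\delta$. Integrating over $t$,
$$\mathbb E_1Z-\mathbb E_0Z-2M\delta\le\mathbb EQ(N+\mu)-\mathbb EQ(N)=\mathrm{Cov}\big(Q(N),e^{\mu N-\mu^2/2}\big).$$
Cauchy–Schwarz gives the bound with $b=0$. For $b=1$, exchange the distributions and replace $Z$ by $-Z$. ∎

### 3.3 Baseline: The Pairwise Gaussian Scheme

We recall the scheme of [14, 17], which supplies our matching upper bounds. Each pair $j<l$ uses a shared random string to sample $\eta_{jl}=-\eta_{lj}\sim\mathcal N(0,\tau^2)$. User $j$ sends $x_j+\sum_{l\ne j}\eta_{jl}$ plus private $\mathcal N(0,a\tau^2)$ noise. The aggregator adds the messages it receives. The keys are linear.

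**Fact 1.** *Let $a,h>0$ and $\tau^2=(1+1/a)/(h\mu^2)$. The scheme is $(\mu,\Pr[|H|<h])$-Gaussian private. If the set $F$ fails, its mean squared error is $\tau^2(n-|F|)(a+|F|)$.*

*Proof.* The error consists of $n-|F|$ private noises and $|F|(n-|F|)$ uncancelled pairwise noises.

For privacy, fix $H$ with $|H|=m\ge h$ and subtract all noise known to $C$. What remains is $(x_j)_{j\in H}$ plus a Gaussian with covariance $\tau^2((m+a)\mathrm{Id}-J)$, where $J$ is the all-ones matrix. The diagonal entries of the inverse covariance equal $\frac{a+1}{\tau^2a(m+a)}\le\mu^2$. The Neyman–Pearson lemma gives $(\mu,0)$-Gaussian privacy for this $H$. Now average over $H$. ∎

Rounding the messages, and sampling the Gaussians to much higher precision, changes $\delta$ and the error by arbitrarily small amounts. The Chernoff bound gives $\Pr[|H|<(1-\zeta)\gamma n]\le e^{-\zeta^2\gamma n/2}$.

Let $\epsilon\le1$ and $0<\delta\le1/2$. If $\gamma n\ge8\ln(2/\delta)$, take $a=1$, $h=\gamma n/2$ and $\mu=\Theta(\epsilon/\sqrt{\log(1/\delta)})$ to obtain the entry in Table 1. If $\gamma n<8\ln(2/\delta)$, then $\sqrt n=O(\sigma\sqrt{\log(1/\delta)})$. So the better of this scheme and the naive scheme, in which users add independent geometric noise, always has error $O(\sigma\sqrt{\log(1/\delta)}/\epsilon)$.

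## 4 The Resampling Attack

### 4.1 Intuition

In the pairwise scheme, only a fraction $\gamma$ of a user's noise is hidden from the coalition. Its total variance must therefore be of order $1/\gamma$, and all of it is left uncancelled when the user fails.

**The challenge.** A general protocol need not add anything to the inputs, and it may use secret sharing so that survivors can stand in for failed users. We must identify "the noise of user $i$" using only black-box access to the protocol.

**Pretending that a user has failed.** Suppose the mean squared error is $V$ under about $\kappa$ random failures. The aggregator can decrypt with and without $c_i$. Averaged over the other failures, the difference estimates $x_i$ with variance about $V/\kappa$ for a typical $i$.

**Averaging over the coalition's keys.** The coalition now repeats this with re-randomized keys. We show that only a fraction $\gamma$ of the variance survives, apart from noise that essentially belongs to user $i$ alone. Such noise also appears in the total, so it contributes about $V/n$ per user. The attack thus estimates $x_i$ with variance about $V(\gamma/\kappa+1/n)$, and privacy forces this to be $\Omega(1/\epsilon^2)$.

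### 4.2 Background: Resampling Operators

Fix $\mathsf{params}$ and $\theta\in(0,1)$. A *world* is a tuple $\omega=(k,(x_j,r_j)_{j\in[n]})$, where the $x_j$ are independent Bernoulli$(\theta)$ bits. For $A\subseteq[n]$, let $G_A$ be the subgroup of elements of $G$ that vanish at every party outside $A$, including party $0$.

To *resample* $A$, add a uniform element of $G_A$ to $k$ and redraw $(x_j,r_j)$ for all $j\in A$. This preserves the distribution of the world and changes nothing held by parties outside $A$. For a function $f$ of the world, let $(R_Af)(\omega)$ be its expected value after resampling $A$.

For each $j$, choose an orthonormal basis of functions of $(x_j,r_j)$ that includes the constant $1$. The products
$$\phi(\omega)=\chi(k)\prod_j\phi_j(x_j,r_j),$$
with $\chi$ a character of $G$ and $\phi_j$ in the $j$th basis, form an orthonormal basis of functions of $\omega$. Let $\mathcal U_\phi$ consist of the sets $A$ such that $\chi$ is nontrivial on $G_A$ or $\phi_j\ne1$ for some $j\in A$. A nontrivial character averages to zero, which gives the following.

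**Observation 1.** *The family $\mathcal U_\phi$ is monotone. We have $R_A\phi=0$ if $A\in\mathcal U_\phi$, and $R_A\phi=\phi$ otherwise. In particular, the operators $R_A$ commute.*

### 4.3 Resampling Attack: Construction

The attack has parameters $p\in(0,\frac12]$, $\theta\in(0,1)$ and a positive integer $L$. It is given $i$, the view, and the bits $x_j$ for $j\ne i$. Let $\Lambda$ clip a number to $[-L,L]$. From now on $S$ contains each user independently with probability $1-p$, and we write $S^+=S\cup\{i\}$ and $S^-=S\setminus\{i\}$. Define
$$f_S:=\Lambda(\mathsf{err}_S),\qquad f_i^\pm:=\mathbb E_Sf_{S^\pm},\qquad D_i:=\mathbb E_S\big[\Lambda(\mathsf{err}_{S^+}+1)-\Lambda(\mathsf{err}_{S^+})\big].$$
These are functions of the world, and $0\le D_i\le1$.

**Full attack** (for $\gamma<1/2$). Choose $B\subseteq C$ once, including each member with probability $\frac1{2(1-\gamma)}$. Then $(H,B)$ is a random labelling conditioned on $i\in H$. In one *trial*, draw $S$ and compute four numbers, starting from the real world each time.

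1. Resample $C$, and let $a_1:=\Lambda\big(g_{S^+}-\sum_{j\in S^-}x_j\big)$.
2. Resample $H$ and $C$, and let $a_2:=f_{S^+}$.
3. Resample $C$ and $B\cup\{i\}$, and let $a_3:=f_{S^-}$.
4. Resample $H$, $C$ and $B\cup\{i\}$, and let $a_4:=f_{S^-}$.

The trial returns $a_1-a_2-a_3+a_4$. The output $Z$ is the average of $n^2$ independent trials.

**Plain attack** (for any $\gamma$). This is the same, except that a trial returns $a_1-a_3$ and nothing is resampled.

**Efficiency.** Generators of each $G_A$ can be found by solving linear systems modulo $q$, which takes polynomial time [11].

In step 1, the messages of $H$ do not change, and those of $C$ can be recomputed from the new keys. Step 3 also changes the state of user $i$, which the adversary does not know. However, $f_{S^-}$ does not depend on that state.

For steps 2 and 4, the adversary finds some $k'\in G$ that agrees with $k$ on $C\cup\{0\}$. Then $k'-k\in G_H$, so resampling $H$ from $k'$ gives the same distribution as resampling from $k$. After $H$ and $C$ are resampled, the adversary knows the whole world. The plain attack needs only $k_0$, the messages, and the given bits.

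**The output.** The argument of $\Lambda$ in step 1 is $\mathsf{err}_{S^+}+x_i$. Conditioned on $\mathsf{params},i,\omega,H$ and $B$, we therefore have
$$Z=Y_i+x_iD_i'+\nu.\tag{1}$$
For the full attack,
$$Y_i=R_C(1-R_H)\big(f_i^+-R_{B\cup\{i\}}f_i^-\big),\qquad D_i'=R_CD_i.$$
For the plain attack, $Y_i=f_i^+-f_i^-$ and $D_i'=D_i$. Each trial lies in $[-4L,4L]$, so the sampling error $\nu$ has conditional mean zero and conditional variance at most $16L^2/n^2$.

Let $P_b$ be the distribution obtained by choosing $i$ uniformly, setting $x_i=b$, drawing the other bits from Bernoulli$(\theta)$, and running the protocol and the attack. For fixed $i$ and fixed other bits, comparing $Z$ with a threshold is an efficient adversary. By concavity of $T$, privacy implies the hypothesis of Lemma 3 with $M=4L$.

### 4.4 Theoretic Guarantees

**Theorem 1 (Lower Bound with $\kappa$ Failed Users).** *Consider an $(\epsilon,\delta)$-private one-message protocol with linear keys and honest rate $\gamma\in(0,1]$. Let $0\le\kappa<n$ and $\alpha\ge0$ be integers. Suppose that, for every input and every set of at most $\kappa$ failed users, the error is at most $\alpha$ in absolute value with probability at least $\beta$. Then*
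$$\beta\le2\delta+(\alpha+1)\left(\frac{16}n+\frac{18(e^\epsilon-1+2\sqrt\delta)}\sigma\right).$$
*In particular, if $0<\epsilon\le1$ and $\delta\le\min\{\epsilon^2,\beta/4\}$, then $\alpha+1\ge\frac\beta{176}\min\{n,\sigma/\epsilon\}$.*

**Theorem 2 (Exact Constant with Random Failures).** *Let users fail independently with probability $p$. Let $V^*$ be the infimum of $\max_{\mathbf x}\mathbb E\,\mathsf{err}_S^2$ over $(\mu,\delta)$-Gaussian private one-message protocols with linear keys. Fix $\gamma_0<1/2$, and let $n\to\infty$ with*

- *$p\le1/2$, $\gamma\le\gamma_0$, $\min\{p,\gamma\}\to0$ and $pn\to\infty$;*
- *$\mu\to0$ and $\mu^2n\to\infty$;*
- *$\delta=o(1/n)$ and $\ln(1/\delta)=o(\gamma n)$.*

*Then*
$$V^*=(1+o(1))\,\frac{(1-p)n}{\mu^2}\,\min\Big\{1,\frac p\gamma\Big\}.$$

Both proofs compare the signal in $Z$ with its noise. Let $\psi(\theta):=\mathbb Ef_S$, where the expectation is over $\mathsf{params}$, the world and $S$. This is a polynomial in $\theta$.

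**Lemma 4 (Signal).** *For both attacks,*
$$\mathbb E_1Z-\mathbb E_0Z=\frac1n\sum_i\mathbb E[D_i\mid x_i=1]+\frac{\psi'(\theta)}{(1-p)n}.$$

*Proof.* The distributions of $a_2,a_3,a_4$ do not depend on the value of $x_i$. Resampling $C$ preserves the distribution of the world given $x_i$, so
$$\mathbb E[a_1\mid x_i=b]=\mathbb E[f_i^++bD_i\mid x_i=b].$$
Differentiating the product distribution of the inputs gives
$$\psi'(\theta)=\sum_i\big(\mathbb E[f_S\mid x_i=1]-\mathbb E[f_S\mid x_i=0]\big).$$
Sets that omit $i$ contribute nothing to the $i$th term. That term therefore equals $(1-p)\big(\mathbb E[f_i^+\mid x_i=1]-\mathbb E[f_i^+\mid x_i=0]\big)$. Averaging over $i$ proves the claim. ∎

**Lemma 5 (Noise).** *With all inputs drawn from Bernoulli$(\theta)$,*
$$\frac1n\sum_i\mathbb EY_i^2\le\frac{K\,\mathbb Ef_S^2}{(1-p)n},$$
*where $K=\max\{I,\gamma/p\}+\sqrt{I\gamma}$ for the full attack and $K=1/p$ for the plain attack.*

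*Proof.* Fix $\mathsf{params}$. By Parseval's identity we may treat each basis function $\phi$ separately. Let $\hat f(S)$ and $\hat f_i^\pm$ be the coefficients of $\phi$ in $f_S$ and $f_i^\pm$. Put
$$\hat f_0:=\mathbb E_S\hat f(S),\qquad d_i:=\hat f_i^+-\hat f_i^-,\qquad y^2:=p(1-p)\sum_i|d_i|^2.$$
Then $\hat f_i^+=\hat f_0+pd_i$. The constant $1$ and the functions $(\mathbf 1\{i\in S\}-(1-p))/\sqrt{p(1-p)}$ are orthonormal functions of $S$. Bessel's inequality gives
$$|\hat f_0|^2+y^2\le\mathbb E_S|\hat f(S)|^2.\tag{2}$$
In the plain attack the coefficient of $\phi$ in $Y_i$ is $d_i$, so (2) proves the claim.

For the full attack, apply Observation 1. The coefficient of $\phi$ in $Y_i$ is zero unless $H\in\mathcal U_\phi$ and $C\notin\mathcal U_\phi$. In that case it is $\hat f_i^+$ if $B\cup\{i\}\in\mathcal U_\phi$, and $d_i$ otherwise. In the notation of Lemma 2, the contribution of $\phi$ to $(1-p)\sum_i\mathbb EY_i^2$ is therefore
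$$(1-p)\sum_i\big(u_i|\hat f_0+pd_i|^2+v_i|d_i|^2\big)\le I\big(\sqrt{1-p}\,|\hat f_0|+\sqrt p\,y\big)^2+\frac\gamma p\,y^2.$$
Here we used Lemma 2 and $p\sqrt{1-p}\,|d_i|\le\sqrt p\,y$.

The right side is the sum of the squared inner products of $(|\hat f_0|,y)$ with the two vectors $\sqrt I(\sqrt{1-p},\sqrt p)$ and $(0,\sqrt{\gamma/p})$. Their Gram matrix is
$$\begin{pmatrix}I&\sqrt{I\gamma}\\ \sqrt{I\gamma}&\gamma/p\end{pmatrix},$$
whose largest eigenvalue is at most $K$. By (2), the contribution is at most $K\,\mathbb E_S|\hat f(S)|^2$. Sum over $\phi$ and average over $\mathsf{params}$. ∎

*Proof of Theorem 1.* Set $p=(\kappa+1)/(2n)$ and $L=\alpha+1$. Use the full attack if $\gamma\le1/4$, in which case $I\le3$. Otherwise use the plain attack. In both cases $K\le4\max\{1,\gamma/p\}$.

By Markov's inequality, $S^+$ omits at most $\kappa$ users with probability at least $1/2$. If $|\mathsf{err}_{S^+}|\le\alpha$, the difference inside $D_i$ equals $1$. Hence $\mathbb E[D_i\mid x_i=1]\ge\beta/2$. Since $|\psi|\le L$, the mean value theorem gives $\theta\in(\frac14,\frac34)$ with $\psi'(\theta)\ge-4L$. Fix this $\theta$. Lemma 4 yields
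$$\mathbb E_1Z-\mathbb E_0Z\ge\frac\beta2-\frac{8L}n.$$

By Lemma 5,
$$\frac1n\sum_i\mathbb EY_i^2\le8L^2\max\Big\{\frac1n,\frac{2\gamma}{\kappa+1}\Big\}\le\frac{16L^2}{\sigma^2}.$$
Conditioning on $x_i=b$ costs a factor of at most $4$. Thus, for both $b$,
$$\mathbb E_b(Y_i+\nu)^2\le\frac{64L^2}{\sigma^2}+\frac{16L^2}{n^2}\le\Big(\frac{9L}\sigma\Big)^2.$$
By (1), we have $Z=Y_i+\nu$ under $P_0$, and $(Z-1)_+\le|Y_i+\nu|$ under $P_1$. Lemma 3(a) applies with $\rho=9L/\sigma$ and gives
$$\frac\beta2-\frac{8L}n\le\delta+(e^\epsilon-1+2\sqrt\delta)\frac{9L}\sigma.$$
This is the first claim. For the second, note that $e^\epsilon-1+2\sqrt\delta\le4\epsilon$. ∎

*Proof of Theorem 2.* *Lower bound.* Take a protocol with worst-case mean squared error $V$. We may assume $V\le n/\mu^2$, so $\sqrt V=o(n)$. Clip its outputs to $[0,n]$, which does not increase the error. Run the full attack with $L=n+1$. Then $f_S=\mathsf{err}_S$ and $D_i=1$.

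Since $|\psi|\le\sqrt V$, some $\theta\in(\frac14,\frac34)$ has $\psi'(\theta)\ge-4\sqrt V$. For this $\theta$, Lemma 4 gives $\mathbb E_1Z-\mathbb E_0Z\ge1-o(1)$. By (1) and Lemma 5,
$$\min_b\mathrm{Var}_bZ\le\min_b\mathbb E_b(Y_i+\nu)^2\le\frac{KV}{(1-p)n}+O(1).$$
Apply Lemma 3(b), using $M\delta=o(1)$ and $\mu\to0$. This gives $V\ge(1-o(1))(1-p)n/(K\mu^2)$.

Because $\gamma\le\gamma_0$, we have $K\le\max\{1,\gamma/p\}+O(\sqrt\gamma)$. Also $\sqrt\gamma\le\sqrt{\min\{p,\gamma\}}\cdot\max\{1,\gamma/p\}$. Hence $K\le(1+o(1))\max\{1,\gamma/p\}$, as required.

*Upper bound.* If $p\ge\gamma$, let each user add independent $\mathcal N(0,1/\mu^2)$ noise. The mean squared error is $(1-p)n/\mu^2$.

If $p<\gamma$, use Fact 1 with $a=\sqrt{pn}$ and $h=(1-\zeta)\gamma n$, where $\zeta=\sqrt{2\ln(2/\delta)/(\gamma n)}=o(1)$. Then $\Pr[|H|<h]\le\delta/2$. Since $\mathbb E[|F|(n-|F|)]\le n^2p(1-p)$, the mean squared error is at most
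$$\tau^2(1-p)n(a+pn)=\frac{(1-p)n(1+\sqrt{pn})^2}{h\mu^2}=(1+o(1))\frac{(1-p)n}{\mu^2}\cdot\frac p\gamma.\qquad∎$$

## 5 Non-Linear Keys: Removing the Dependence on $\gamma$

We now show that Theorem 1 fails without Definition 1, even if only the aggregator's key is non-linear. The construction is elementary, and its role is to identify the cause of the lower bound. Let $\mathcal G$ be the distribution on the integers with mass proportional to $e^{-\epsilon|z|/2}$. Its variance is at most $8/\epsilon^2$.

**Construction.** For one period, the dealer draws $z_0,\dots,z_n$ independently from $\mathcal G$. User $j$ receives $z_j$ and sends $x_j+z_j$. The aggregator receives $v:=\sum_{j=0}^nz_j$ and outputs $\sum_{j\in S}c_j-v$.

For a stream with security parameter $\lambda$, the dealer draws keys $\mathsf{sk}_0,\dots,\mathsf{sk}_n$ of a puncturable pseudorandom function. In period $t\in\{0,1\}^\lambda$, the noise $z_j(t)$ is sampled from $\mathcal G$, up to negligible error, using coins $\mathsf{PRF}(\mathsf{sk}_j,t)$. User $j$ receives $\mathsf{sk}_j$. The aggregator receives an indistinguishability obfuscation of the suitably padded circuit $t\mapsto\sum_{j=0}^nz_j(t)$.

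**Theorem 3.** *Fix $\epsilon>0$. The one-period protocol is $\epsilon$-differentially private for each user against the aggregator and all other users. For every fixed set of $\kappa$ failed users, its error is at most $9\sqrt{\kappa+1}/\epsilon$ with probability at least $0.9$.*

*Assume indistinguishability obfuscation and one-way functions secure against polynomial-size circuits, and let $n\le\mathrm{poly}(\lambda)$. Then the stream protocol has the same guarantees in each of polynomially many periods, up to terms negligible in $\lambda$. Here privacy is computational, and neighboring streams differ in one bit of one user.*

*Proof.* The error is $-z_0-\sum_{j\in F}z_j$, with variance at most $8(\kappa+1)/\epsilon^2$. Chebyshev's inequality gives the accuracy claim, and pseudorandomness transfers it to the stream protocol.

In one period, the view of everyone except user $i$ is determined by $(x_i+z_i,\ z_i+z_0)$ and independent variables. This pair equals $(u,w)$ with probability $\mathcal G(u-x_i)\,\mathcal G(w-u+x_i)$. Changing $x_i$ changes each factor by a ratio of at most $e^{\epsilon/2}$.

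For streams we use the puncturing technique of Sahai and Waters [15]. Suppose the streams differ at user $i$ in period $t^*$. First puncture $\mathsf{sk}_i$ and $\mathsf{sk}_0$ at $t^*$ and hardwire $z_i(t^*)+z_0(t^*)$ into the circuit. Its functionality is unchanged, so the two obfuscations are indistinguishable. Next use the security of the punctured keys to replace $z_i(t^*)$ and $z_0(t^*)$ with independent samples from $\mathcal G$. All other periods are computed from the punctured keys. The resulting view depends on the differing bit only through the pair analyzed above. Applying these hybrids to both streams proves privacy. ∎

For $\epsilon=1$ and $\kappa=1/\gamma=\sqrt n$, this protocol has error $O(n^{1/4})$. With $\delta\le1/6$, every one-message protocol with linear keys has error $\Omega(\sqrt n)$.

## 6 Discussions

**A few non-linear bits do not suffice.** Suppose that, in addition to linear keys, the dealer gives the aggregator $m$ bits of arbitrary advice. Replacing the advice by a uniform guess yields a private protocol with linear keys and success probability at least $2^{-m}\beta$. So Theorem 1 holds with $\beta$ replaced by $2^{-m}\beta$. For sufficiently small $\delta$, a constant amount of advice changes only the constant in the bound.

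**What remains open.** Theorem 2 does not cover $\gamma\ge1/2$, where only the plain attack is available. Our bounds for $(\epsilon,\delta)$-privacy differ by a factor $O(\sqrt{\log(1/\delta)})$. We also do not know the weakest assumption under which a short non-linear setup beats the product over an unbounded stream.

## 7 Conclusion

The factor $\sqrt{(\kappa+1)/\gamma}$ in the Binary Protocol is not an artifact of its tree, its noise distribution or its encryption scheme. Every one-message protocol with linear keys pays it, until the error reaches that of independent local noise. Avoiding it with a single message requires a different kind of setup, and a non-linear key for the aggregator is enough.
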